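\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\medskip}
\DeclareMathOperator*{\Minimize}{Minimize}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\nblocks}{n_{\mathrm{blocks}}}
\newcommand{\nge}{n_{\mathrm{g}}}
\newcommand{\trial}{{\mathrm{trial}}}
\newcommand{\bound}{{\mathrm{bound}}}
\newcommand{\bx}{\boldsymbol{x}}

\begin{document}

\title{A short proof of convergence and complexity for Block
  Coordinate Descent with general block constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Birgin and Mart\'{\i}nez introduced a regularized Block Coordinate
Descent method for smooth nonconvex problems whose block constraints
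are described only locally. Their main theorem says that the KKT
residual of each block tends to zero and exceeds $\varepsilon$ at
$O(\varepsilon^{-2})$ iterations. We give a short proof. If every
block is visited once in $m$ iterations, the sequence of largest
residuals is dominated by a multiple of the sum of $m$ delayed copies
of the sequence of step lengths, and the triangle inequality in
$\ell^2$ finishes the argument. The proof also shows that the
residuals are square summable, and it removes the number of blocks
from the complexity bound. The resulting dependence on $m$ is optimal.
\end{abstract}

\section{Introduction} \label{introduction}

Block Coordinate Descent (BCD) methods reduce a function of many
variables by moving one group of variables at a time; see the survey
by Wright~\cite{wright}. Progress towards optimality in one block may
be undone when the other blocks move, and Powell~\cite{powell} showed
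that this can go on forever. Amaral et al.~\cite{aabmm} excluded such
behavior for box constraints by means of regularization and a
sufficient descent test. Birgin and Mart\'{\i}nez~\cite{bm} treated
block feasible sets that may be nonconvex and are given by
inequalities only locally. A related method for unconstrained problems
with H\"older continuous gradients was recently proposed
in~\cite{aass}.

The only proof known to us of the main result of~\cite{bm}
(Theorem~4.1, with its consequence Theorem~4.2) is the original
one.\footnote{Numbering of, and comments on,~\cite{bm} refer to the
  arXiv version of November 2021.} It follows one block along the
subsequence of its updates and bounds its residual by a sum of recent
step lengths. It then counts the steps longer than a threshold,
converts this count into a count of large residuals, and adds the
counts over the blocks.

For other block methods, the usual analysis groups the iterations into
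cycles, and proves a descent estimate and a residual estimate for each
cycle. See Beck and Tetruashvili~\cite{bt} and Bolte, Sabach, and
Teboulle~\cite{bst} for the cyclic order, and~\cite{cpr},
\cite[Proposition~3.7]{bglpr}, and~\cite{lauga} for essentially cyclic
orders. The closest result to ours is due to Cai, Song, Wright, and
Diakonikolas~\cite[Theorem~1]{cswd}, who sum the squared residuals at
the ends of the cycles, for the cyclic order and convex block
terms. The theorem of~\cite{bm} counts all the iterates, so an
argument by cycles has to be run for each possible position of the
cycle boundaries.

The proof given here has no cycles, no threshold on the steps, and no
sum over blocks. We bound the largest residual by the last $m$ step
lengths, read this bound as an inequality between sequences, and take
$\ell^2$ norms. Convergence and complexity, for all blocks at once,
follow from the resulting inequality. The ingredients are known. The
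pointwise bound is essentially inequality~(32) of~\cite{bm}, which we
prove again in two steps, and the estimate of a moving sum in $\ell^2$
is the simplest case of Young's convolution inequality. Our
contribution is the observation that the second replaces everything
that follows the first.

Sections~\ref{problem} and~\ref{method} recall the problem and the
method. Section~\ref{convergence} contains the whole
proof. Section~\ref{comparison} matches our statements with those
of~\cite{bm}, whose constants need minor corrections, and shows that
the dependence on $m$ cannot be improved. Section~\ref{conclusions}
contains final remarks.\\

\noindent
\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the
matrix norm it induces, $\nabla_i f$ for the part of $\nabla f$ that
corresponds to block $i$, and $\N$ for the nonnegative integers.

\section{The problem} \label{problem}

Split $x \in \R^n$ into blocks $\bx_i \in \R^{n_i}$,
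$i=1,\dots,\nblocks$, and let $f:\R^n \to \R$ be differentiable. We
are concerned with
\[
\Minimize f(x) \mbox{ subject to } \bx_i \in \Omega_i, \;
i=1,\dots,\nblocks.
\]
Each $\Omega_i$ is covered by finitely many open sets $A_{i,j}$, on
which there are smooth functions $g_{i,j,\ell}$ with
\[
\Omega_i \cap A_{i,j} = \{ z \in A_{i,j} \;|\; g_{i,j,\ell}(z) \leq 0,
\; \ell=1,\dots,\nge(i,j) \}.
\]
In~\cite{bm} the sets $\Omega_i$ are also compact, which we will not
use.

Fix $\delta \geq 0$. We call a triple $(z,j,\mu)$
\textit{$\delta$-complementary} for block $i$ if
\begin{equation} \label{compl}
z \in A_{i,j}, \quad \mu_\ell \geq 0, \quad
\min\{\mu_\ell, -g_{i,j,\ell}(z)\} \leq \delta, \quad
\ell=1,\dots,\nge(i,j),
\end{equation}
and we abbreviate
\[
G_i(z,j,\mu) := \sum_{\ell=1}^{\nge(i,j)} \mu_\ell \nabla g_{i,j,\ell}(z).
\]
A point $x$ is \textit{$(\delta,\varepsilon)$-critical} if every block
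$i$ has a $\delta$-complementary triple $(\bx_i,j,\mu)$ with
$\|\nabla_i f(x) + G_i(\bx_i,j,\mu)\| \leq \varepsilon$. These are the
conditions obtained in~\cite[Theorem~4.2]{bm}.

\section{Block Coordinate Descent method} \label{method}

The following is Algorithm~3.1 of~\cite{bm}, written in the notation
above.\\

\noindent
\textbf{Algorithm \ref{method}.1.} The data are $\alpha, \theta,
\sigma_{\min} > 0$, $\delta \geq 0$, and a feasible point $x^0$. For
$k=0,1,2,\dots$, iteration $k$ consists of three steps.
\begin{description}
\item[Step 1.] Select a block $i=i_k$ and a symmetric matrix $B_k \in
  \R^{n_i \times n_i}$. Start with $\sigma = 0$.

\item[Step 2.] Compute a $\delta$-complementary triple $(z,j,\mu)$ for
  block $i$ that satisfies one of the alternatives below. Here $d = z
  - \bx_i^k$, and $x^{\trial}$ is $x^k$ with block $i$ replaced by
  $z$.

  \textbf{Alternative 1:}
  \begin{gather}
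  \nabla_i f(x^k)^T d + \tfrac12 d^T B_k d + \tfrac{\sigma}{2}\|d\|^2
  \leq 0, \label{model}\\
  \| \nabla_i f(x^k) + B_k d + \sigma d + G_i(z,j,\mu) \| \leq \theta
  \|d\|. \label{alt1}
  \end{gather}

  \textbf{Alternative 2} (allowed only if $\sigma=0$): the triple is
  $0$-complementary and
  \begin{equation} \label{alt2}
  \nabla_i f(x^{\trial}) + G_i(z,j,\mu) = 0.
  \end{equation}

\item[Step 3.] If
  \begin{equation} \label{descent}
  f(x^{\trial}) \leq f(x^k) - \alpha \|d\|^2,
  \end{equation}
  end the iteration with $x^{k+1} = x^{\trial}$, $j_k = j$, $\mu^k =
  \mu$, and $\sigma_k = \sigma$. If not, replace $\sigma$ by
  $\max\{\sigma_{\min}, 2\sigma\}$ and repeat Step~2.
\end{description}

As in the theorems of~\cite{bm}, we suppose throughout that Step~2 can
always be carried out.

\section{Convergence and complexity} \label{convergence}

The first assumption asks for smoothness of $f$ at the points that the
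algorithm generates.

\begin{assump} \label{alip}
For some $\gamma>0$, every trial point satisfies
\begin{equation} \label{taylor}
f(x^{\trial}) \leq f(x^k) + \nabla_{i_k} f(x^k)^T d +
\tfrac{\gamma}{2}\|d\|^2,
\end{equation}
and consecutive iterates satisfy, for every block $i$,
\begin{equation} \label{lips}
\|\nabla_i f(x^{k+1}) - \nabla_i f(x^k)\| \leq \gamma \|x^{k+1}-x^k\|.
\end{equation}
\end{assump}

The second one concerns the matrices of the models.

\begin{assump} \label{ahess}
For some $c_B>0$, we have $\|B_k\| \leq c_B$ at every iteration.
\end{assump}

By the usual backtracking argument, also used in~\cite[Lemma~4.1]{bm},
every iteration ends. Put
\[
L := \gamma + c_B + 2\alpha, \quad
p := \max\{0, \lceil \log_2 (L/\sigma_{\min}) \rceil\}, \quad
\sigma_{\max} := \max\{\sigma_{\min}, 2L\}.
\]

\begin{lem} \label{lem1}
Under Assumptions~\ref{alip} and~\ref{ahess}, each iteration uses at
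most $p+2$ trial points, and $\sigma_k \leq \sigma_{\max}$.
\end{lem}

\begin{pro}
If $\sigma \geq L$, then Alternative~1 holds, and (\ref{model})
and~(\ref{taylor}) give
\[
f(x^{\trial}) - f(x^k) \leq \tfrac12 (\gamma + c_B - \sigma)\|d\|^2
\leq -\alpha\|d\|^2.
\]
So the values $0, \sigma_{\min}, 2\sigma_{\min}, \dots$ tried for
$\sigma$ do not go beyond $2^p \sigma_{\min} \in [L,\sigma_{\max}]$.
\end{pro}

The remaining assumptions limit the total decrease of $f$ and the time
for which a block may be ignored.

\begin{assump} \label{abound}
There is $f_{\bound} \in \R$ with $f(x^k) \geq f_{\bound}$ for all $k
\in \N$.
\end{assump}

\begin{assump} \label{acyc}
There is an integer $m \geq 1$ such that each block is selected at
some iteration $k \leq m$, and a block selected at iteration $t$ is
selected again at one of the iterations $t+1,\dots,t+m$.
\end{assump}

Each block keeps the open set and the multipliers of its latest
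update. For $i \in \{i_0,\dots,i_k\}$, let $t(i,k)$ be the last
iteration $t \leq k$ with $i_t=i$. The largest KKT residual after
iteration $k$ is
\[
r_k := \max_{i \in \{i_0,\dots,i_k\}} \left\| \nabla_i f(x^{k+1}) +
G_i\big(\bx_i^{k+1}, j_{t(i,k)}, \mu^{t(i,k)}\big) \right\|.
\]
For $k \geq m$ the maximum runs over all the blocks. The idea of the
proof is that $r_k$ is controlled by the last $m$ steps, and that
delaying a sequence does not change its norm.

\begin{teo} \label{teo1}
Let Assumptions~\ref{alip}--\ref{acyc} hold, and put $c := c_B +
\sigma_{\max} + \theta + \gamma$. Then the triples in the definition
of $r_k$ are $\delta$-complementary, and
\begin{equation} \label{main}
\sum_{k=0}^\infty r_k^2 \leq c^2 m^2 \,
\frac{f(x^0)-f_{\bound}}{\alpha}.
\end{equation}
In particular, $r_k \to 0$ and, for every $\varepsilon>0$, the number
of indices $k$ with $r_k > \varepsilon$ is at most
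\[
N := \frac{f(x^0)-f_{\bound}}{\alpha\,(\varepsilon/(cm))^2}.
\]
\end{teo}

\begin{pro}
Let $s_k := \|x^{k+1}-x^k\|$ for $k \geq 0$ and $s_k := 0$ for
$k<0$. Fix $k$ and $i \in \{i_0,\dots,i_k\}$, and let $t = t(i,k)$.
Since $\bx_i^{k+1} = \bx_i^{t+1}$, the triple
$(\bx_i^{k+1},j_t,\mu^t)$ is the one accepted at iteration~$t$. Hence
it is $\delta$-complementary, and $v := G_i(\bx_i^{k+1},j_t,\mu^t)$
satisfies
\[
\|\nabla_i f(x^t) + v\| \leq (c_B + \sigma_{\max} + \theta)\, s_t =
(c-\gamma)\, s_t.
\]
Under Alternative~1 this follows from~(\ref{alt1}) and
Lemma~\ref{lem1}. Under Alternative~2 it follows from~(\ref{alt2})
and~(\ref{lips}), because $\gamma \leq \sigma_{\max}$.
Assumption~\ref{acyc} gives $t > k-m$, so by~(\ref{lips})
\[
\|\nabla_i f(x^{k+1}) + v\| \leq (c-\gamma)\, s_t + \gamma\,(s_t +
\dots + s_k) \leq c\,(s_{k-m+1} + \dots + s_k).
\]
The last expression does not involve $i$. Thus
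\begin{equation} \label{window}
r_k \leq c \sum_{h=0}^{m-1} s_{k-h} \quad \mbox{for all } k \in \N.
\end{equation}
By the triangle inequality in $\ell^2$,
\[
\Big(\sum_{k=0}^\infty r_k^2\Big)^{1/2} \leq c \sum_{h=0}^{m-1}
\Big(\sum_{k=0}^\infty s_{k-h}^2\Big)^{1/2} = c\,m\,
\Big(\sum_{k=0}^\infty s_k^2\Big)^{1/2}.
\]
Adding~(\ref{descent}) over the iterations gives $\alpha \sum_k s_k^2
\leq f(x^0)-f_{\bound}$, and~(\ref{main}) follows.
\end{pro}

As $r_k$ already accounts for all the blocks, the complexity bound is
immediate.

\begin{teo} \label{teo2}
Under Assumptions~\ref{alip}--\ref{acyc}, for every $\varepsilon>0$
there is $k$ with $m \leq k \leq m+N$ and $r_k \leq \varepsilon$. Thus
Algorithm~\ref{method}.1 finds a $(\delta,\varepsilon)$-critical point
$x^{k+1}$ within $m+1+N$ iterations. Apart from the evaluation of
$f(x^0)$, it evaluates $f$ at most $p+2$ times per iteration.
\end{teo}

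\begin{pro}
The interval $[m,m+N]$ contains more than $N$ integers, so
Theorem~\ref{teo1} provides $k$. Each trial point costs one
evaluation, and Lemma~\ref{lem1} bounds the number of trial points.
\end{pro}

\noindent
\textbf{Remark.} Condition~(\ref{compl}), taken from~\cite{bm}, does
not by itself limit infeasibility. If Step~2 also enforces $z \in
\Omega_i$, or $g_{i,j,\ell}(z) \leq \delta$, then the triples in
Theorem~\ref{teo1} have this property too, since they are accepted
triples.

\section{Comparison with the original statements} \label{comparison}

Nothing in this section is needed for the proofs above.

\subsection{Hypotheses and conclusions}

Our assumptions are contained in those of~\cite{bm}. In particular, we
need no Lipschitz condition on the gradient at rejected trial
points. The index $o(i,k)$ of~\cite{bm} is $j_{t(i,k)}$, and the
constant $c_4$ of~\cite{bm} equals $c$ whenever $\sigma_{\min} \leq
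2L$. We pair $o(i,k)$ with $x^{k+1}$, as in Theorem~4.2
of~\cite{bm}. This is also the pairing used, after a shift of index,
in the proof of Theorem~4.1 of~\cite{bm}. (The statement of that
theorem pairs $o(i,k)$ with $x^k$. This makes a difference only if
$i_k=i$, and then $\bx_i^k$ need not lie in $A_{i,j_k}$.)

Theorem~4.1 of~\cite{bm} asserts the limit and the bound $N$ for each
block separately, and Theorem~\ref{teo1} gives them for the maximum
over the blocks. The original proof obtains $N$ as a bound on the
number of steps longer than $\varepsilon/(cm)$. One such step may
affect $m$ consecutive residuals, so that argument, as written, gives
$mN$. Inequality~(\ref{main}) shows that the stated bound $N$ is
nevertheless correct.

Theorem~4.2 of~\cite{bm} states the bound $\nblocks N$ on the number
of iterations. This is smaller than one for large $\varepsilon$,
whereas $m+1$ iterations may pass before all blocks have multipliers.
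With this allowance and rounding, the stated bound holds for every
$\varepsilon$: at most
\[
\max\{ m+1, \lceil \nblocks N \rceil \}
\]
iterations are needed. Indeed, if $N \leq m$, then~(\ref{window}) and
the Cauchy--Schwarz inequality give $r_m^2 \leq c^2 m \sum_k s_k^2
\leq \varepsilon^2 N/m \leq \varepsilon^2$. If $N>m$,
then~(\ref{main}) shows that the number $b$ of indices with $r_k >
\varepsilon$ is strictly less than $N$. Hence $b+1 \leq \lceil N
\rceil$ iterations suffice for one block, and $m+b+1 \leq \lceil 2N
\rceil$ suffice for any number of blocks.

\subsection{The parameter $\sigma_{\min}$}

In~\cite{bm}, $\sigma_{\max}$ is $2L$ and the number of evaluations
per iteration is bounded by $\log_2(L/\sigma_{\min})+2$. Both
expressions need correction. Take one scalar block, $f(x)=x^2/2$, the
constraints $\pm x - 1 \leq 0$, $x^0=1$, $B_k=0$, $\delta=0$,
$\alpha=\theta=\gamma=1$, and $c_B=1/2$. Then $L=7/2$. At any $x^k \in
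(0,1]$, the trial point $-1$ satisfies Alternative~1 for $\sigma=0$,
with multiplier $x^k$ for the active constraint, and it is rejected.

For $\sigma=\sigma_{\min} \geq 2$, the point $(1-1/\sigma_{\min})x^k$
satisfies Alternative~1 with zero multipliers and is accepted. These
choices give $r_k = (1-1/\sigma_{\min})^{k+1}$. Therefore no bound
independent of $\sigma_{\min}$ holds for the number of indices with
$r_k > 1/2$.

For $\sigma=\sigma_{\min}=2$ and $k=0$, the point $0$ also satisfies
Alternative~1 with zero multipliers, and it is rejected. If it is
chosen, a third trial point is needed, although $\log_2(7/4)+2<3$.

\subsection{The dependence on $m$}

The factor $m^2$ in $N$ is necessary. We adapt a known slow instance
of Kaczmarz's method; see Sun and Ye~\cite[Example~2]{sy}. Let $m \geq
4$ be even, take $m$ scalar blocks with the constraints $\pm x_i - m
\leq 0$, and define
\[
a_i = \big(\cos(i\pi/m), \sin(i\pi/m)\big)^T \;\; (i \in \N), \qquad
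y(x) = \sum_{i=1}^m x_i a_i, \qquad f(x) = \tfrac12 \|y(x)\|^2.
\]
Start with $x^0_{m/2}=1$ and all other coordinates zero, and minimize
$f$ exactly along the coordinates $1,\dots,m$ in cyclic order,
ignoring the constraints. Iteration $k$ projects $y$ onto the line
orthogonal to $a_{k+1}$. With $\rho=\cos(\pi/m)$, it follows that
\[
y(x^k) = \rho^k a_{k+m/2}, \qquad s_k = \rho^k \sin(\pi/m), \qquad
f(x^k)-f(x^{k+1}) = \tfrac12 s_k^2.
\]
Since $\sum_k s_k = \cot(\pi/(2m)) < m-1$, all the iterates are
interior. So this is a run of Algorithm~\ref{method}.1 under
Alternative~2, with $\delta=0$, $\alpha=1/2$, $\gamma=1$, $B_k=0$, and
$f_{\bound}=0$. For $\varepsilon=1/2$ we have $N=4c^2m^2$, with $c$
independent of $m$. On the other hand, (\ref{compl}) forces all
multipliers to vanish, and
\[
\max_i |\nabla_i f(x^k)| = \max_i |a_i^T y(x^k)| = \rho^k \geq 1 -
\frac{k\pi^2}{2m^2}.
\]
Hence no iterate $x^k$ with $k<m^2/\pi^2$ is $(0,1/2)$-critical.

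\section{Conclusions} \label{conclusions}

The convergence and complexity results of~\cite{bm} follow from the
single inequality~(\ref{main}). The local description of the feasible
sets adds no difficulty, because the constraint term of a block is a
fixed vector between two updates of that block. For the cyclic order,
where $m=\nblocks$, the leading term of the iteration bound drops from
order $m^3\varepsilon^{-2}$ to order $m^2\varepsilon^{-2}$, and the
exponent of $m$ cannot be lowered.

The passage from~(\ref{window}) to an inequality between norms is
valid in every $\ell^q$ with $q \geq 1$. It may therefore also shorten
the analysis of methods that measure descent by other powers of the
step length, such as the high-order methods of~\cite{aabmm}. We have
not pursued this.

\end{document}
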